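\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\def\dom{\operatorname{dom}}
\def\epi{\operatorname{epi}}
\def\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{On error bounds at infinity: a proof from the definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Tuyen's sufficient condition for a lower semicontinuous inequality system to have an error bound at infinity. The proof consists of one minimization and one passage to the limit, and it needs neither the Ekeland variational principle nor subdifferential calculus. The same argument covers directional hypotheses and finitely many inequalities.
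\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$ be closed, let $g\colon\R^n\to\overline{\R}:=\R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.), and let
\begin{equation}\label{system}
S:=\{x\in\Omega\;:\;g(x)\le 0\}.
\end{equation}
An error bound for this system is an estimate
\begin{equation}\label{bound}
d(x;S)\le\alpha[g(x)]_+
\end{equation}
of the distance from $x\in\Omega$ to $S$ by a fixed multiple of the residual $[g(x)]_+:=\max\{g(x),0\}$. The bound is called local, global, or at infinity according as it holds near a given point of $S$, on all of $\Omega$, or outside some ball.

The subject goes back to Hoffman \cite{Hoffman}, who obtained a global bound for linear systems. Robinson \cite{Robinson} treated convex systems, Ioffe \cite{Ioffe79} Lipschitz ones, and Ngai and Th\'era \cite{NT} l.s.c.\ ones. Surveys can be found in \cite{Ioffe-survey,Pang}.

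Kim, Nguyen and Pham \cite{KNP} introduced limiting normal cones and subdifferentials at infinity and used them to study optimality conditions and weak sharp minima. In these terms, Tuyen \cite[Theorem 3.1]{Tuyen} proved that a consistent system \eqref{system} has an error bound at infinity whenever
\[
\partial^\infty g(\infty)\cap(-N(\infty;\Omega))=\{0\}
\quad\text{and}\quad
0\notin\partial g(\infty)+N(\infty;\Omega).
\]
Kien, Tuyen and Nghi \cite[Theorem 4.3]{KTN} later gave a directional version. The proof in \cite{Tuyen} finds almost stationary points by the Ekeland variational principle. It then separates $g$ from $\Omega$ by the sum rule for two non-Lipschitz functions, and finally has to control subgradients that may be unbounded.

In this paper we prove Tuyen's theorem directly from the definitions. We test the conditions $y\in\Omega$ and $g(z)\le0$ at two different points and minimize
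\[
\sqrt{\|y-z\|^2+[g(z)]_+^2}+\frac{\|y-x\|^2}{d(x;S)},
\]
where $x$ is a distant point at which \eqref{bound} fails for a large $\alpha$. Differentiating the square root at the minimizer gives an explicit \emph{unit} normal to the epigraph of $g$, together with a matching normal to $\Omega$. A limit of these vectors violates one of the two hypotheses.

Minimizing a Euclidean distance plus a quadratic term is Mordukhovich's method of metric approximations \cite{M80}, familiar from the proof of the extremal principle in finite dimensions \cite[Theorem 2.8]{M06}. Drusvyatskiy, Ioffe and Lewis \cite{DIL} used the distance between two independently varying points to obtain local error bounds for transversal sets, and they noted that Ekeland's principle can be avoided in Euclidean spaces. An extremal principle for unbounded sets is due to Cuong and Kruger \cite{CK}. From \cite{Tuyen} we keep the initial sequence of bad points and the use of a fixed point of $S$ to bound $d(x;S)$. Our contribution is the observation that, with the weight $1/d(x;S)$, a single metric approximation replaces the rest of that proof, including the results it quotes.

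Section \ref{sec2} collects the definitions. Section \ref{sec3} contains the proof and its two variants. In Section \ref{sec4} we deduce from the theorem the necessary optimality condition at infinity of \cite{KNP}.

\section{Preliminaries}\label{sec2}

All norms are Euclidean, and $x\to\infty$ means $\|x\|\to\infty$. We write $\dom g:=\{x: g(x)<+\infty\}$ and $\epi g:=\{(x,r)\in\R^n\times\R: r\ge g(x)\}$. For a set-valued mapping $\Phi$, the outer limit $\Limsup\Phi(x)$ consists of all limits of sequences $v_k\in\Phi(x_k)$, where $x_k$ behaves as indicated under the symbol.

\subsection{Normal cones}

\begin{definition}[see \cite{M06}]
Let $a\in D\subset\R^p$. The \emph{regular normal cone} $\widehat N(a;D)$ is the set of all $v\in\R^p$ such that
\[
\langle v,x-a\rangle\le o(\|x-a\|)\quad\text{as } x\to a,\ x\in D.
\]
The \emph{limiting normal cone} is $N(a;D):=\Limsup_{x\to a,\,x\in D}\widehat N(x;D)$. In particular, $\widehat N(a;D)\subset N(a;D)$.
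\end{definition}

All our normals come from the following standard observation.

\begin{lemma}\label{fermat}
If $a\in D$ minimizes $h\colon\R^p\to\R$ over $D$ and $h$ is differentiable at $a$, then $-\nabla h(a)\in\widehat N(a;D)$.
\end{lemma}

\begin{proof}
For $x\in D$ we have $0\le h(x)-h(a)=\langle\nabla h(a),x-a\rangle+o(\|x-a\|)$.
\end{proof}

\subsection{Normal cones and subdifferentials at infinity}

\begin{definition}[see \cite{KNP,Tuyen}]\label{def-inf}
For an unbounded closed set $\Omega$ and an l.s.c.\ function $g$ with unbounded domain, put
\[
N(\infty;\Omega):=\Limsup_{x\to\infty,\ x\in\Omega}\widehat N(x;\Omega),
\qquad
\mathcal N_g:=\Limsup_{x\to\infty,\ x\in\dom g}N((x,g(x));\epi g).
\]
The first set is the \emph{normal cone to $\Omega$ at infinity}. The \emph{limiting} and \emph{singular subdifferentials of $g$ at infinity} are
\[
\partial g(\infty):=\{u:(u,-1)\in\mathcal N_g\},
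\qquad
\partial^\infty g(\infty):=\{u:(u,0)\in\mathcal N_g\}.
\]
\end{definition}

Being outer limits of cones, $N(\infty;\Omega)$ and $\mathcal N_g$ are cones.

\section{Sufficient conditions for error bounds at infinity}\label{sec3}

Let $\Omega\subset\R^n$ be closed, let $g\colon\R^n\to\overline{\R}$ be l.s.c.\ with $\Omega\cap\dom g$ unbounded, and suppose that the set $S$ in \eqref{system} is nonempty. This is the setting of \cite{Tuyen}, where $S\ne\emptyset$ is used tacitly; see Example \ref{empty}.

\begin{definition}[see \cite{Tuyen}]
The set $S$ has an \emph{error bound at infinity} if, for some $\alpha,R>0$, inequality \eqref{bound} holds at every $x\in\Omega$ with $\|x\|>R$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.1]{Tuyen}}]\label{main}
If
\begin{equation}\label{H1}
\partial^\infty g(\infty)\cap(-N(\infty;\Omega))=\{0\}
\end{equation}
and
\begin{equation}\label{H2}
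0\notin\partial g(\infty)+N(\infty;\Omega),
\end{equation}
then $S$ has an error bound at infinity.
\end{theorem}

\begin{proof}
If the conclusion fails, there are points $x_k\in\Omega$, $k\ge1$, with $x_k\to\infty$ and
\[
d_k:=d(x_k;S)>k^2[g(x_k)]_+ .
\]
Fix $\bar x\in S$. Then $0<d_k\le\|x_k\|+\|\bar x\|$. Define
\[
\rho(y,z,r):=\sqrt{\|y-z\|^2+[r]_+^2},
\qquad
F_k(y,z):=\rho(y,z,g(z))+\frac{\|y-x_k\|^2}{d_k},
\]
with $F_k(y,z)=+\infty$ when $g(z)=+\infty$. The function $F_k$ is l.s.c., and its sublevel sets are bounded because $\rho\ge\|y-z\|$. It therefore attains its minimum over the closed set $\Omega\times\R^n$ at some point $(y_k,z_k)$. This minimum is at most $F_k(x_k,x_k)=[g(x_k)]_+<d_k/k^2$. So $g(z_k)$ is finite and, with $\rho_k:=\rho(y_k,z_k,g(z_k))$,
\begin{equation}\label{close}
\|y_k-x_k\|<\frac{d_k}{k},
\qquad
\|y_k-z_k\|\le\rho_k<\frac{d_k}{k^2}.
\end{equation}
Thus $y_k$ and $z_k$ are both of the form $x_k+o(\|x_k\|)$ and tend to infinity. Moreover $\rho_k>0$, since otherwise $y_k=z_k$ would be a point of $S$ at distance less than $d_k$ from $x_k$.

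The function $r\mapsto[r]_+^2$ has the continuous derivative $2[r]_+$, so $\rho$ is differentiable wherever it is positive. Its gradient at $(y_k,z_k,g(z_k))$ is $(u_k,-u_k,t_k)$, where
\[
u_k:=\frac{y_k-z_k}{\rho_k},
\qquad
t_k:=\frac{[g(z_k)]_+}{\rho_k}\ge0,
\qquad
\|u_k\|^2+t_k^2=1 .
\]
Since $z_k$ minimizes $F_k(y_k,\cdot)$ and $\rho$ is nondecreasing in $r$, the point $(z_k,g(z_k))$ minimizes $\rho(y_k,\cdot,\cdot)$ over $\epi g$. Also, $y_k$ minimizes $F_k(\cdot,z_k)$ over $\Omega$. Lemma \ref{fermat} gives
\begin{equation}\label{normals}
(u_k,-t_k)\in\widehat N((z_k,g(z_k));\epi g),
\qquad
-u_k-\frac{2(y_k-x_k)}{d_k}\in\widehat N(y_k;\Omega).
\end{equation}

Along a subsequence, $(u_k,t_k)$ converges to a unit vector $(u,t)$ with $t\ge0$. By \eqref{close}, $(y_k-x_k)/d_k\to0$. Hence \eqref{normals} and Definition \ref{def-inf} yield
\[
(u,-t)\in\mathcal N_g
\quad\text{and}\quad
-u\in N(\infty;\Omega).
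\]
If $t=0$, then $u$ is a unit vector in $\partial^\infty g(\infty)\cap(-N(\infty;\Omega))$, contrary to \eqref{H1}. If $t>0$, then $u/t\in\partial g(\infty)$ and $-u/t\in N(\infty;\Omega)$, contrary to \eqref{H2}.
\end{proof}

\begin{remark}
The argument above dispenses with the following parts of the proof in \cite{Tuyen}:
\begin{enumerate}
\item[(i)] the Ekeland variational principle;
\item[(ii)] two applications of the limiting sum rule, the second in its general non-Lipschitz form \cite[Theorem 2.19]{M18}, which rests on the extremal principle;
\item[(iii)] a separate compactness argument that transfers \eqref{H1} to all distant points, so that this rule applies;
\item[(iv)] the limit representations of $\partial g(\infty)$ and $\partial^\infty g(\infty)$ from \cite[Proposition 4.4]{KNP};
\item[(v)] separate passages to the limit for bounded and unbounded subgradients.
\end{enumerate}
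One could shorten the text of that proof by quoting the slope criterion for error bounds \cite[Lemma 7.1]{Ioffe-survey} and the sum rule at infinity \cite[Proposition 4.9]{KNP}, but the same steps reappear in the proofs of those results. Here no sum of two nonsmooth functions is ever differentiated, because $\Omega$ constrains only $y$ and $g$ is evaluated only at $z$.
\end{remark}

The next example shows that the condition $S\neq\emptyset$ cannot be omitted.

\begin{example}\label{empty}
Let $\Omega=\R$ and $g(x)=|x|+1$. Then $N(\infty;\Omega)=\partial^\infty g(\infty)=\{0\}$ and $\partial g(\infty)=\{-1,1\}$, so \eqref{H1} and \eqref{H2} hold. However, $S=\emptyset$ and $d(\cdot\,;S)\equiv+\infty$, so \eqref{bound} fails everywhere. The proof in \cite{Tuyen} picks a point of $S$, and \cite{KTN} states the condition explicitly.
\end{example}

\begin{remark}
For a unit vector $w$, the directional sets $N(\infty;\Omega;w)$, $\partial g(\infty;w)$ and $\partial^\infty g(\infty;w)$ of \cite{KTN} are obtained by adding the requirement $x/\|x\|\to w$ in Definition \ref{def-inf}. In our proof, choose the subsequence so that $x_k/\|x_k\|$ also converges, say to $w$. Since $y_k$ and $z_k$ are of the form $x_k+o(\|x_k\|)$, they have the same limiting direction. It is therefore enough to assume that
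\[
\partial^\infty g(\infty;w)\cap(-N(\infty;\Omega;w))\subset\{0\}
\quad\text{and}\quad
0\notin\partial g(\infty;w)+N(\infty;\Omega;w)
\]
for every limiting direction $w$ of a sequence in $\Omega$ tending to infinity; cf.\ \cite[Theorem 4.3]{KTN}.
\end{remark}

For finitely many inequalities we use one auxiliary point for each function, so no rule for the subdifferential of a maximum is needed. Let $\lambda\circ\partial g(\infty)$ stand for $\lambda\,\partial g(\infty)$ if $\lambda>0$ and for $\partial^\infty g(\infty)$ if $\lambda=0$.

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{Tuyen}}]
Let $g_1,\dots,g_m\colon\R^n\to\overline{\R}$ be l.s.c., let $\Omega$ be closed with $\Omega\cap\bigcap_i\dom g_i$ unbounded, and let $S:=\{x\in\Omega: g_i(x)\le0,\ i=1,\dots,m\}$ be nonempty. Suppose that
\begin{enumerate}
\item[(a)] if $u_i\in\partial^\infty g_i(\infty)$ for all $i$ and $-\sum_iu_i\in N(\infty;\Omega)$, then all $u_i$ vanish;
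\item[(b)] $0\notin\sum_i\lambda_i\circ\partial g_i(\infty)+N(\infty;\Omega)$ whenever $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.
\end{enumerate}
Then, for some $\alpha,R>0$, we have $d(x;S)\le\alpha\sum_i[g_i(x)]_+$ at every $x\in\Omega$ with $\|x\|>R$.
\end{theorem}

\begin{proof}
Otherwise take $x_k\in\Omega$ with $x_k\to\infty$ and $d_k:=d(x_k;S)>k^2\sum_i[g_i(x_k)]_+$, and minimize
\[
\Big(\sum_{i=1}^m\big(\|y-z^i\|^2+[g_i(z^i)]_+^2\big)\Big)^{1/2}+\frac{\|y-x_k\|^2}{d_k}
\]
over $y\in\Omega$ and $z^1,\dots,z^m\in\R^n$. The value at $(x_k,\dots,x_k)$ is less than $d_k/k^2$. Let $\rho_k$ be the value of the square root at a minimizer $(y_k,z_k^1,\dots,z_k^m)$. As before, \eqref{close} holds for each $z_k^i$, all these points tend to infinity, and $\rho_k>0$. Pass to a subsequence along which $(y_k-z_k^i,[g_i(z_k^i)]_+)/\rho_k\to(u_i,t_i)$ for every $i$. Lemma \ref{fermat}, applied on each $\epi g_i$ and on $\Omega$, gives in the limit
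\[
(u_i,-t_i)\in\mathcal N_{g_i},\quad t_i\ge0,\quad
-\sum_iu_i\in N(\infty;\Omega),\quad
\sum_i(\|u_i\|^2+t_i^2)=1.
\]
If $T:=\sum_it_i=0$, this contradicts (a). If $T>0$, then $u_i/T\in(t_i/T)\circ\partial g_i(\infty)$ for every $i$, which contradicts (b).
\end{proof}

\section{Optimality conditions at infinity}\label{sec4}

The optimality conditions in \cite[Section 4]{Tuyen} start from the following result of Kim, Nguyen and Pham. It follows from Theorem \ref{main}, so it too can be proved without calculus rules.

\begin{corollary}[{\cite[Theorem 6.1]{KNP}}]
Let $S\subset\R^n$ be closed, and let $f\colon\R^n\to\overline{\R}$ be l.s.c.\ with $S\cap\dom f$ unbounded. Suppose that $f_*:=\inf_Sf$ is finite but not attained, and that $\partial^\infty f(\infty)\cap(-N(\infty;S))=\{0\}$. Then
\[
0\in\partial f(\infty)+N(\infty;S).
\]
\end{corollary}

\begin{proof}
Fix $\bar x\in S$. Put $g(\bar x):=0$, and $g(x):=f(x)-f_*$ for $x\ne\bar x$. We have only lowered $f-f_*$ at one point, so $g$ is l.s.c.\ and $\mathcal N_g=\mathcal N_f$. Moreover, $\{x\in S:g(x)\le0\}=\{\bar x\}$.

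A minimizing sequence $x_k\in S$ for $f$ tends to infinity, since any cluster point would be a minimizer. Then $g(x_k)\to0$ while $\|x_k-\bar x\|\to\infty$, so this system has no error bound at infinity. Condition \eqref{H1} holds with $\Omega=S$, so \eqref{H2} fails by Theorem \ref{main}. This is the assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CK} N. D. Cuong and A. Y. Kruger, Sequential extremal principle and necessary conditions for minimizing sequences (2025), arXiv:2502.19884.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Transversality and alternating projections for nonconvex sets, Found. Comput. Math. 15 (2015), 1637--1651.

\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Standards 49 (1952), 263--265.

\bibitem{Ioffe79} A. D. Ioffe, Regular points of Lipschitz functions, Trans. Amer. Math. Soc. 251 (1979), 61--69.

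\bibitem{Ioffe-survey} A. D. Ioffe, Metric regularity. Theory and applications -- a survey (2015), arXiv:1505.07920.

\bibitem{KTN} L. N. Kien, N. V. Tuyen and T. V. Nghi, Directional subdifferentials at infinity and its applications (2025), arXiv:2510.09179.

\bibitem{KNP} D. S. Kim, M. T. Nguyen and T. S. Pham, Subdifferentials at infinity and applications in optimization (2023), arXiv:2307.15861.

\bibitem{M80} B. S. Mordukhovich, Metric approximations and necessary optimality conditions for general classes of nonsmooth extremal problems, Dokl. Akad. Nauk SSSR 254 (1980), 1072--1076.

\bibitem{M06} B. S. Mordukhovich, Variational Analysis and Generalized Differentiation, I: Basic Theory, Springer, 2006.

\bibitem{M18} B. S. Mordukhovich, Variational Analysis and Applications, Springer, 2018.

\bibitem{NT} H. V. Ngai and M. Th\'era, Error bounds for systems of lower semicontinuous functions in Asplund spaces, Math. Program. 116 (2009), 397--427.

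\bibitem{Pang} J.-S. Pang, Error bounds in mathematical programming, Math. Program. 79 (1997), 299--332.

\bibitem{Robinson} S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975), 271--273.

\bibitem{Tuyen} N. V. Tuyen, On error bounds and optimality conditions at infinity (2023), arXiv:2311.01758.

\end{thebibliography}

\end{document}
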